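\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\ip#1#2{\left\langle #1,#2\right\rangle}
\def\cG{{\cal G}}
\def\cH{{\cal H}}
\def\cK{{\cal K}}
\def\cN{{\cal N}}
\def\cY{{\cal Y}}

\title{\LARGE\bf The largest input variance in Markov and covariance
interpolation and the canonical correlations of the system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Markov and covariance interpolation with an input-to-state filter, a model
can be selected by making the input variance as large as the data permit. We
ask what this variance says about the system that produced the data. For a
scalar system driven by noise of unit variance, let $\Lambda_n$ be its
supremum over all complex filters of order $n$. We show that
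$c\rho_n^2\le 1-1/\Lambda_n\le\rho_n^2$, where $\rho_n$ is the $n$th canonical
correlation between past inputs and future outputs and $c>0$ is an absolute
constant. This holds for every nonzero $H^2$ transfer function whose canonical
correlations are not all equal to one, in particular for every rational one.
The main step is a reproducing kernel thesis for individual singular values: a
bounded Hankel operator on scalar $H^2$ is bounded below by $\sqrt c$ times its
$n$th singular value on some coinvariant subspace of dimension exactly $n$.
\end{abstract}

\section{INTRODUCTION}

Models that match both Markov parameters and covariances go back to Mullis and
Roberts \cite{MR} and to the q-Markov COVER theory \cite{KDS}. Enqvist
\cite{E} treats the input variance as a design parameter, and uses the
input-to-state filters of Georgiou \cite{Geo} to place the interpolation points
anywhere in the disc. His maximal variance $\Lambda$ is a generalized
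eigenvalue, and the model is obtained from the eigenvector. Here we study the
eigenvalue. If the data come from a system $F$ driven by noise of unit
variance, then $\Lambda\ge1$. How large can $\Lambda$ become when the $n$
interpolation points are moved, and which property of $F$ does it measure?

We show that the supremum $\Lambda_n$ satisfies
\begin{equation}\label{main}
 c\,\rho_n^2\le 1-1/\Lambda_n\le\rho_n^2 .
\end{equation}
Here $\rho_1\ge\rho_2\ge\cdots$ are the canonical correlations used in
stochastic model reduction \cite{DP,JB}, and we assume that they are not all
equal to one. The constant $c>0$ depends neither on $n$ nor on $F$.

The upper bound is elementary. It is akin to the bound of Regalia and Mboup
\cite{RM} for the Steiglitz--McBride method in terms of a Hankel singular
value. For the lower bound we prove that, in the max-min formula for the $n$th
singular value of a Hankel operator, only an absolute factor is lost by
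restricting the test spaces to those spanned by filters of order $n$.

For $n=1$ this is the reproducing kernel thesis of Bonsall \cite{Bon}; see
Treil \cite{Trkt} for vector-valued outputs and an explicit constant. For outer
$F$, the number $\Lambda_1$ is the invariant $A_\infty$ characteristic of the
spectral density, and (\ref{main}) with $n=1$ is close to the estimates of
Korey \cite{Kor}. For higher singular values, the Schatten class criteria of
Peller and Semmes \cite[Ch.~6]{Pel} control the sequence as a whole, and spans
of reproducing kernels have given lower bounds for particular operators, as in
Queff\'elec and Seip \cite{QS}. We know of no earlier result showing that such
spaces recover each singular value with a uniform constant and with no loss in
the index. The index matters, since singular values may drop from one to zero
in a single step.

\section{Problem formulation}

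We first express the variance, and then the canonical correlations, as angles
between subspaces of $L^2$ of the unit circle.

\subsection{The maximal input variance}

Let $P_+$ and $P_-$ be the projections onto the Hardy space $H^2$ and onto
$H^2_-=L^2\ominus H^2$. All Blaschke products in this paper are finite, and
unimodular constants have degree zero. For a Blaschke product $b$ with zeros
$a_1,\dots,a_n$, the coinvariant subspace $\cK_b=H^2\ominus bH^2$ consists of
the functions $p/\prod_j(1-\bar a_jz)$ with $p$ a polynomial of degree less
than $n$. The projection of $H^2$ onto $\cK_b$ is $P_bf=bP_-(\bar bf)$. The map
$f\mapsto b\,\overline{zf}$ is an antilinear isometric involution of $\cK_b$,
so that
\begin{equation}\label{conj}
 \bar b\,\cK_b=\{\overline{zf}:f\in\cK_b\}.
\end{equation}

An input-to-state filter of order $n$ is $G(z)=(I-zA)^{-1}B$, where $A$ is a
complex $n\times n$ matrix with eigenvalues in the open disc, $B$ is a column,
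and $(A,B)$ is reachable. The entries of $G$ form a basis of $\cK_b$ for
$b=\det(zI-A^*)/\det(I-zA)$, and every Blaschke product of degree $n$ arises in
this way, up to a constant factor.

Fix a nonzero $F=\sum_jF_jz^j\in H^2$. With unit input variance, its state
covariance and state-Markov vector are
\[ \Sigma=\ip{FG}{FG},\qquad H=\ip{G}{F}, \]
where $\ip{U}{V}$ is the mean of $UV^*$ over the circle. Let $\cG$ and $\cH$
solve
\[ \cG=A\cG A^*+BB^*,\qquad \cH=A\cH A^*+HB^*. \]
The variance selected in \cite{E} is
\[ \Lambda(b)=\sup\{\Lambda:\ \Sigma-\Lambda\cH^*\cG^{-1}\cH\succeq0\}, \]
which is infinite if $H=0$. The next lemma shows that it depends on the filter
only through $b$.

\begin{lemma}\label{lem:angle}
We have
\begin{equation}\label{angle}
 \frac1{\Lambda(b)}=\max_{0\ne v\in\bar bF\cK_b}\frac{\|P_-v\|^2}{\|v\|^2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $X=\sum_j\overline{F_j}A^j$. Expansion in power series gives
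$\cG=\ip GG$, $H=XB$ and $\ip{G}{FG}=X\cG$. Since $X$ commutes with $A$, the
matrix $X\cG$ solves the equation for $\cH$, so $\cH=\ip G{FG}$. For a row
vector $\xi$ and $q=\xi G$ it follows that
\[ \xi\Sigma\xi^*=\|Fq\|^2,\qquad
   \xi\cH^*\cG^{-1}\cH\xi^*=\|P_b(Fq)\|^2 . \]
Now set $v=\bar bFq$.
\end{proof}

Our object of study is
\[ \Lambda_n=\sup\{\Lambda(b):\deg b=n\}\in[1,\infty]. \]
By (\ref{conj}) and (\ref{angle}), passing to a divisor of $b$ cannot decrease
$\Lambda(b)$. Hence $\Lambda_1\ge\Lambda_2\ge\cdots$.

\subsection{Canonical correlations}

For a bounded operator $Q\succeq0$, not necessarily compact, put
\[ \lambda_n(Q)=\sup_{\dim V=n}\ \min_{f\in V,\ \|f\|=1}\ip{Qf}{f}. \]
The $n$th singular value of an operator $\Gamma$ is
$\lambda_n(\Gamma^*\Gamma)^{1/2}$. We write ``$Q\ge s$ on $V$'' if
$\ip{Qf}f\ge s\|f\|^2$ for all $f\in V$, and similarly for $\le$.

Let $F_o$ be the outer factor of $F$, and let $\phi=F/\overline{F_o}$ be the
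unimodular phase function. Identify the white input at time $j$ with $z^{-j}$,
and the output with $z^{-j}F$. The inputs up to time zero span $H^2$. By
Beurling's theorem the later outputs span
\[ \cY=\phi H^2_- . \]
The canonical correlations $\rho_1\ge\rho_2\ge\cdots$ are the singular values
of $P_+|_{\cY}$. Equivalently, they are those of the Hankel operator
$f\mapsto P_-(\bar\phi f)$ on $H^2$. For outer $F$ they are the usual canonical
correlations between the past and the future of the output \cite{JB}. If $F$ is
rational then so is $\phi$, and only finitely many $\rho_j$ are nonzero.

Functions in $\cK_b$ are bounded, so (\ref{conj}) gives
\begin{equation}\label{inY}
 \bar bF\cK_b\subset\cY .
\end{equation}
This subspace has dimension $n=\deg b$, and Lemma~\ref{lem:angle} yields
\begin{equation}\label{upper}
 1-1/\Lambda(b)\le\rho_n^2 .
\end{equation}
The problem is to find a filter for which (\ref{upper}) can be reversed.

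\section{The max-min problem over coinvariant subspaces}

Let $S$ be multiplication by $z$ on $H^2$. We call a bounded operator
$Q\succeq0$ on $H^2$ \emph{shift-decreasing} if $S^*QS\preceq Q$. Examples are
$Q=\Gamma^*\Gamma$ for a Hankel operator $\Gamma$ with scalar input and scalar
or vector output, and $\ip{Qf}f=\int|f|^2d\mu$ for a Carleson measure $\mu$. We
look for $b$ of degree $n$ with $Q\ge c\lambda_n(Q)$ on $\cK_b$.

\subsection{Known results}

A \emph{row} is an analytic function $\Psi=(\psi_1,\psi_2,\dots)$ in the disc
whose Euclidean norm $|\Psi(z)|$ is bounded. It defines a multiplication
operator $M_\Psi:H^2(\ell^2)\to H^2$. Put
\[ e(\Psi,b)=\inf\{\|\Psi-bY\|_\infty:\ Y\mbox{ a row}\}. \]
We use the following four theorems.

\smallskip\noindent
(K1) \emph{Commutant lifting} \cite[Ch.~2]{Pel}. The infimum is attained, and
$e(\Psi,b)=\|P_bM_\Psi\|$.

\smallskip\noindent
(K2) \emph{Carleson interpolation} \cite[Ch.~VII]{Gar}. Suppose that the points
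$a_j$ are hyperbolically separated and that $\sum_j(1-|a_j|)\delta_{a_j}$ is a
Carleson measure. Then values bounded by one can be interpolated by an analytic
function bounded by $M$, where $M$ depends only on the separation and the
Carleson norm. By P.~Beurling's linear interpolation formula, this also holds
for values in $\ell^2$.

\smallskip\noindent
(K3) \emph{Carleson contours} \cite[Thm.~9.1]{Tcont}. There is an absolute
$\tau\in(0,1/2)$ with the following property. For every Blaschke product
$\beta$ there is an open set $\Omega$ with
$\{|\beta|<\tau\}\subset\Omega\subset\{|\beta|\le1/2\}$ such that arc length on
$\partial\Omega$ has Carleson norm at most an absolute constant.

\smallskip\noindent
(K4) \emph{Wolff's theorem for rows.} There is an absolute $C_0$ such that, if
$\|\Psi\|_\infty\le3$, $f\in H^\infty$ and $|f|\le|\Psi|^3$ in the disc, then
$f=\Psi X$ for an analytic column $X$ with $\|X\|_\infty\le C_0$. See
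\cite[Thm.~0.1]{Tid}; the bound comes from estimate (1.3) there. For constant
$f$ this is the corona theorem.

\smallskip
The first part of the next lemma is a known form of the Adamyan--Arov--Krein
(AAK) theorem; compare \cite{TV}.

\begin{lemma}\label{lem:aak}
Let $Q$ be shift-decreasing and $m\ge0$. There is a Blaschke product $\beta$ of
degree at most $m$ with $Q\le\lambda_{m+1}(Q)$ on $\beta H^2$. For any such
$\beta$ and all $j\ge1$,
\begin{equation}\label{gap}
 \lambda_j(P_\beta QP_\beta)\ge\lambda_j(Q)-\lambda_{m+1}(Q).
\end{equation}
\end{lemma}

\begin{proof}
Put $s=\lambda_{m+1}(Q)$ and $(L_rf)(z)=f(rz)$ for $0<r<1$. The operator
$Q_r=L_rQL_r$ is compact, $\lambda_{m+1}(Q_r)\le s$, and
$S^*Q_rS\preceq r^2Q_r$. With $D=Q_r-S^*Q_rS$ we therefore have
$Q_r=\Gamma^*\Gamma$ for the block Hankel operator
$\Gamma f=(D^{1/2}S^jf)_{j\ge0}$. The vectorial AAK theorem \cite[Ch.~4]{Pel}
gives a Hankel operator of rank at most $m$ within $\sqrt s$ of $\Gamma$. Its
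kernel is $\beta_rH^2$ with $\deg\beta_r\le m$, and $Q_r\le s$ there.

Along a sequence $r\to1$, the $\beta_r$ converge locally uniformly to a
Blaschke product $\beta$ of degree at most $m$. Then
$L_r(\beta_rf)\to\beta f$ weakly, so $Q\le s$ on $\beta H^2$.

This bound means that $Q^{1/2}(I-P_\beta)Q^{1/2}\preceq sI$. Thus
$Q^{1/2}P_\beta Q^{1/2}\succeq Q-sI$, and the left side has the same nonzero
eigenvalues as $P_\beta QP_\beta$.
\end{proof}

Taking $j=m=n$ solves our problem when $\lambda_{n+1}\le\lambda_n/2$. The rest
of this section is needed because there may be no such gap.

\subsection{Reduction to approximate common zeros}

\begin{lemma}\label{lem:row}
Let $Q$ be shift-decreasing and $t>0$. There is a row $\Psi_t$ with
$\|\Psi_t\|_\infty\le1$ and
\[ M_{\Psi_t}M_{\Psi_t}^*=t(tI+Q)^{-1}. \]
The distance $e(\Psi_t,b)$ is nondecreasing in $t$. If $e(\Psi_t,b)\le1/2$,
then $Q\ge3t/4$ on $\cK_b$.
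\end{lemma}

\begin{proof}
Let $R=t(tI+Q)^{-1}$. Since $S^*R^{-1}S\preceq R^{-1}$, the operator
$R^{-1/2}SR^{1/2}$ is a contraction. So is its adjoint, which gives
$SRS^*\preceq R$. Write $R-SRS^*=\sum_j\ip{\cdot}{\psi_j}\psi_j$. As
$S^{*k}\to0$ strongly, telescoping gives
$\ip{Rf}f=\sum_{j,k}|\ip f{z^k\psi_j}|^2$. This is the required factorization,
and $R\preceq I$ gives the norm bound.

By (K1), $e(\Psi_t,b)^2=\|P_bRP_b\|$. The remaining claims follow because $R$
increases with $t$ and $Q\succeq t(I-R)$.
\end{proof}

We must therefore approximate a row by one with $n$ common zeros, knowing that
$M_\Psi^*$ is small on a subspace of dimension $n$. We give two constructions,
each of which produces too few zeros. The first produces a fixed fraction of
them.

\begin{lemma}\label{lem:frac}
There are absolute constants $c_1>0$ and $\delta_1\in(0,1/2]$ with the
following property. If $\|\Psi\|_\infty\le2$ and
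$\|M_\Psi^*f\|\le\delta_1\|f\|$ on a subspace $V$ of finite dimension $m$, then
$e(\Psi,\gamma)\le1/4$ for a Blaschke product $\gamma$ of degree at least
$c_1m$.
\end{lemma}

\begin{proof}
Let $E=\{|\Psi|\le\epsilon\}$, with $\epsilon\in(0,1)$ to be fixed, and let
$E_r=E\cap\{|z|\le r\}$ for $r<1$. Start with $\gamma_0=1$. Let $a_j$ be a
point of largest modulus in $E_r\cap\{|\gamma_{j-1}|\ge1/2\}$, and let
$\gamma_j$ have the zeros $a_1,\dots,a_j$. These points have mutual
pseudohyperbolic distance at least $1/2$. The process therefore stops, with a
product $\gamma^{(r)}$ of modulus less than $1/2$ on $E_r$. The moduli $|a_j|$
do not increase, and
\[ \sum_{i<j}\frac{(1-|a_i|^2)(1-|a_j|^2)}{|1-\bar a_ia_j|^2}
   \le-\log|\gamma_{j-1}(a_j)|^2\le\log4 . \]

Let $I_j$ be the arc of length $1-|a_j|$ centered at $a_j/|a_j|$, with any
center if $a_j=0$. If $i<j$ and $I_i$ meets $I_j$, then
$|1-\bar a_ia_j|\le3|I_j|$. Hence these $I_i$ have total length at most
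$9|I_j|\log4$. Given a Carleson square, go through its points in order of
decreasing index, and keep each arc that is disjoint from those already kept.
The kept arcs lie in the triple of the base of the square, and every discarded
arc meets a kept arc of larger index. Thus $\sum_j(1-|a_j|)\delta_{a_j}$ has
absolutely bounded Carleson norm, and (K2) holds with an absolute $M\ge1$. Fix
$\epsilon=1/(4M)$. Interpolating the values $\Psi(a_j)$ gives
$e(\Psi,\gamma^{(r)})\le1/4$.

It remains to bound $p=\sup_r\deg\gamma^{(r)}$ from below, and we may assume
$p<\infty$. A limit $\omega$ of $\gamma^{(r)}$ along a sequence $r\to1$ is a
Blaschke product of degree at most $p$, with $|\omega|\le1/2$ on $E$. Choose an
integer $k\ge1$ and $\delta_1\le1/2$ such that
$C_0(\delta_1+2^{-k})<\epsilon^3$. In the whole disc
$|\epsilon\omega^k|\le|(\Psi,\epsilon2^{-k})|$, so (K4) gives
\[ \epsilon^3\omega^{3k}=\Psi X+\epsilon2^{-k}x,\qquad
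   \|X\|_\infty,\|x\|_\infty\le C_0 . \]
If $m>3kp$, there is a unit vector $f\in V\cap\omega^{3k}H^2$. Applying the
adjoints of both sides to $f$ gives $\epsilon^3\le C_0(\delta_1+2^{-k})$, a
contradiction. So $c_1=1/(3k)$ works.
\end{proof}

The second construction loses zeros only in proportion to the number of
intermediate singular values. It relies on the following lemma, which is proved
in the appendix.

\begin{lemma}\label{lem:loc}
For each $\eta\in(0,1)$ there is $C_\eta\ge1$ with the following property. For
any Blaschke products $\alpha,\beta$ there are $h\in H^\infty$ with
$\|h\|_\infty\le\eta$ and a Blaschke product $\gamma$ dividing $\alpha-h\beta$
such that $\deg\gamma\le C_\eta\deg\beta$ and
\[ \gamma=x\alpha+y\beta \]
for some $x,y\in H^\infty$ of norm at most $C_\eta$.
\end{lemma}

\begin{lemma}\label{lem:prune}
For each $\eta\in(0,1)$ there are $\delta\in(0,1/2)$ and $C\ge1$ with the
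following property. Let $\|\Psi\|_\infty\le1$, $n\ge1$ and $d\ge0$, and suppose
that $T=I-M_\Psi M_\Psi^*$ satisfies
\[ \lambda_n(T)\ge1-\delta,\qquad\lambda_{n+d+1}(T)\le\delta . \]
Then $e(\Psi,b)\le\eta$ for a Blaschke product $b$ of degree at least $n-Cd$.
\end{lemma}

\begin{proof}
Let $C=C_{\eta/3}$, and choose $\delta$ with $C\sqrt{2\delta}\le\eta/3$. The
operator $R=M_\Psi M_\Psi^*$ satisfies $SRS^*\preceq R$, hence
$R\preceq S^*RS$. So $T$ is shift-decreasing. Lemma~\ref{lem:aak} gives
$\alpha$ of degree at most $n+d$ with
$\lambda_n(P_\alpha TP_\alpha)\ge1-2\delta>0$. Therefore $\deg\alpha\ge n$, and
$R\le2\delta$ on a subspace of $\cK_\alpha$ of codimension at most $d$. That
is,
\begin{equation}\label{rankd}
 \lambda_{d+1}(P_\alpha RP_\alpha)\le2\delta .
\end{equation}

Put $A_j=P_\alpha M_{\psi_j}=P_\alpha M_{\psi_j}P_\alpha$, so that
$P_\alpha RP_\alpha=\sum_jA_jA_j^*$. The involution
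$f\mapsto\alpha\overline{zf}$ of $\cK_\alpha$ intertwines $A_j$ and $A_j^*$.
Hence $Q'=\sum_jA_j^*A_j$ has the same eigenvalues as $P_\alpha RP_\alpha$.
Moreover $Q'$ is shift-decreasing, because
\[ \ip{Q'f}f=\sum_j\mbox{dist}(\psi_jf,\alpha H^2)^2 . \]
By (\ref{rankd}) and Lemma~\ref{lem:aak}, $Q'\le2\delta$ on $\beta H^2$ for
some $\beta$ of degree at most $d$. The same symmetry, applied to the row
$\beta\Psi$, now gives
\[ e(\beta\Psi,\alpha)=\|P_\alpha M_{\beta\Psi}\|\le\sqrt{2\delta}. \]

Apply Lemma~\ref{lem:loc} with $\eta/3$ in place of $\eta$. Since
$\gamma=x\alpha+y\beta$, we get
$e(\gamma\Psi,\alpha)\le C\sqrt{2\delta}\le\eta/3$. Choose a row $Y$ with
$\|\gamma\Psi-\alpha Y\|_\infty\le\eta/3$; then $\|Y\|_\infty\le2$. Writing
$\alpha-h\beta=\gamma g_1$, we obtain
\[ \|\Psi-g_1Y\|_\infty=\|\gamma\Psi-\alpha Y+h\beta Y\|_\infty\le\eta . \]
By Rouch\'e's theorem on circles close to the unit circle, $\alpha-h\beta$ has
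exactly $\deg\alpha$ zeros in the disc. So $g_1$ has
$\deg\alpha-\deg\gamma\ge n-Cd$ zeros. Let $b$ be their Blaschke product.
\end{proof}

\subsection{Reaching the exact degree}

We try Lemma~\ref{lem:prune} at a fixed number of levels $t$. If it falls short
at every level, then the number of eigenvalues of $Q$ grows geometrically from
level to level. In that case Lemma~\ref{lem:frac} supplies the missing zeros.

\begin{theorem}\label{th:rkt}
There is an absolute constant $c>0$ such that, for every bounded
shift-decreasing $Q\succeq0$ on $H^2$ and every $n\ge1$, some Blaschke product
$b$ of degree $n$ satisfies
\[ \ip{Qf}f\ge c\,\lambda_n(Q)\|f\|^2,\qquad f\in\cK_b . \]
\end{theorem}

\begin{proof}
Take $c_1,\delta_1$ from Lemma~\ref{lem:frac} and put $\eta=\delta_1/2\le1/4$.
Take $\delta,C$ from Lemma~\ref{lem:prune}, decreasing $\delta$ so that
$\delta\le\eta^2$. Fix an integer $J\ge1$ with
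\begin{equation}\label{J}
 c_1(1+1/C)^{J-1}\ge C .
\end{equation}
All these constants are absolute.

If $\lambda_n(Q)=0$ there is nothing to prove, so normalize $\lambda_n(Q)=2$.
Let $V_j$ be the spectral subspace of $Q$ for $[\delta^{2j},\infty)$, and let
$N_j=\dim V_j$. Then $N_0\ge n$. Put $t_j=\delta^{2j+1}$ and
$\Psi=\Psi_{t_J}$. By Lemma~\ref{lem:row},
\begin{equation}\label{small}
 \|M_\Psi^*f\|\le\sqrt\delta\,\|f\|\le\eta\|f\|,\qquad f\in V_J .
\end{equation}
It suffices to find $b$ of degree at least $n$ with $e(\Psi,b)\le1/2$. Indeed,
Lemma~\ref{lem:row} then proves the theorem with $c=3t_J/8$, for any divisor of
$b$ of degree $n$.

If $N_J=\infty$, such a $b$ is given by (\ref{small}) and
Lemma~\ref{lem:frac}. Suppose that $N_J<\infty$. For $0\le j<J$,
Lemma~\ref{lem:prune} applies to $\Psi_{t_j}$, for which $T=Q(t_jI+Q)^{-1}$,
with $N_j$ and $N_{j+1}-N_j$ in place of $n$ and $d$. Using also the
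monotonicity in $t$, we get $b_j$ with
\[ e(\Psi,b_j)\le\eta,\qquad\deg b_j\ge N_j-C(N_{j+1}-N_j). \]
If some $b_j$ has degree at least $N_0$, we are done. Otherwise the numbers
$D_j=N_j-N_0$ satisfy $D_{j+1}>(1+1/C)D_j$ for $0\le j<J$, and (\ref{J}) gives
\[ c_1D_J\ge CD_1\ge N_0-\deg b_0>0 . \]

Choose a row $Y$ with $\|\Psi-b_0Y\|_\infty\le\eta$, so that
$\|Y\|_\infty\le2$. The space of $u\in H^2$ with $b_0u\in V_J$ has dimension at
least $N_J-\deg b_0\ge D_J$. On this space, by (\ref{small}),
\[ \|M_Y^*u\|=\|M_{b_0Y}^*(b_0u)\|\le2\eta\|u\|=\delta_1\|u\| . \]
Lemma~\ref{lem:frac} gives $\gamma$ with $e(Y,\gamma)\le1/4$ and
$\deg\gamma\ge c_1D_J$. Then $b=b_0\gamma$ has degree at least $N_0$, and
$e(\Psi,b)\le\eta+1/4\le1/2$.
\end{proof}

\section{The optimization over filters}

The test spaces in (\ref{angle}) carry the weight $F$, so
Theorem~\ref{th:rkt} does not apply to them directly. We remove the weight by
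measuring the angle from the side of $H^2_-$. Define the shift-decreasing
operator $Q$ by
\begin{equation}\label{Qphi}
 \ip{Qf}f=\|P_-(\phi f)\|^2=\mbox{dist}(\overline{zf},\cY)^2 .
\end{equation}
Assume that $\rho_j<1$ for some $j$. Then $k=\dim(\cY\cap H^2)$ is finite. The
next lemma collects standard facts on unimodular symbols and Toeplitz kernels;
compare \cite[Ch.~4]{Pel} and \cite{Hay}.

\begin{lemma}\label{lem:phase}
We have $\rho_1=\dots=\rho_k=1$ and $\rho_{k+j}^2=\lambda_j(Q)$ for $j\ge1$.
Furthermore, $F=g\prod_{j=1}^k(z-\zeta_j)$ with $g\in H^2$ and
$|\zeta_j|\le1$.
\end{lemma}

\begin{proof}
Let $Tf=P_+(\phi f)$ on $H^2$. Then $Q=I-T^*T$, $\rho_j^2=\lambda_j(I-TT^*)$
and $\ker T^*=\cY\cap H^2$. If $Tf=0$, then $Ff=\overline{F_o}\phi f$ belongs
to both $H^1$ and $\overline{zH^1}$, so $f=0$. By polar decomposition,
$I-TT^*$ is unitarily equivalent to $I_k\oplus Q$. This proves the first claim.

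Let $\cN=\{f\in H^2:\phi\bar f\in H^2\}$. This space contains $F$ and $F_o$,
and its elements vanishing at zero form $z\ker T^*$. So $\dim\cN=k+1$, and
$\cN$ contains $z^kg$ for some nonzero $g\in H^2$. Then $g,zg,\dots,z^kg$ lie
in $\cN$ and form a basis. Thus $F=gu$ for a polynomial $u$ of degree at most
$k$. On the circle,
\[ F_o=\phi\bar F=(\phi\,\overline{z^kg})\,(z^k\bar u). \]
The first factor is in $H^2$, so the polynomial $z^k\bar u$ has no zeros in the
open disc. Hence $u$ has degree $k$ and all its zeros lie in the closed disc.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $0\le s\le1$, let $\beta$ be a Blaschke product with $Q\ge s$ on
$\cK_\beta$, and let $n=k+\deg\beta\ge1$. Then $1-1/\Lambda_n\ge s$. If $k=0$,
then $1-1/\Lambda(\beta)\ge s$.
\end{lemma}

\begin{proof}
For $0<r\le1$ put
\[ d_r=\prod_{j=1}^k(1-r\bar\zeta_jz),\qquad
   \theta_r=\frac1{d_r}\prod_{j=1}^k(z-r\zeta_j). \]
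For $r<1$ the Blaschke product $b_r=\theta_r\beta$ has degree $n$. If $d_\beta$
is the denominator of $\beta$, then $\bar b_rF\cK_{b_r}$ consists of the
functions
\[ v_r(p)=\frac{\bar\theta_r\prod_j(z-\zeta_j)}{d_r}\,v(p),\qquad
   v(p)=\frac{\bar\beta gp}{d_\beta}, \]
where $p$ is a polynomial of degree less than $n$. The factor in front of
$v(p)$ is bounded by $2^k$ on the circle and tends to one almost everywhere as
$r\to1$. So $v_r(p)\to v(p)$ in $L^2$. Since $p\mapsto v(p)$ is an injective
map on a finite-dimensional space, (\ref{angle}) gives
\[ \lim_{r\to1}\frac1{\Lambda(b_r)}
   =\max_{p\ne0}\frac{\|P_-v(p)\|^2}{\|v(p)\|^2}. \]

Fix $v=v(p)$. It belongs to $\cY$, by (\ref{inY}) and passage to the limit. It
also belongs to $\bar\beta H^2$, so $P_-v=\overline{zf}$ with $f\in\cK_\beta$,
by (\ref{conj}). By (\ref{Qphi}), the projection of $\overline{zf}$ onto $\cY$
has norm at most $\sqrt{1-s}\,\|f\|$. Therefore
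\[ \|f\|^2=\ip v{\overline{zf}}\le\sqrt{1-s}\,\|v\|\,\|f\| , \]
and the maximum above is at most $1-s$. If $k=0$, then $b_r=\beta$ for all $r$.
\end{proof}

\begin{theorem}\label{th:main}
Let $F\in H^2$ be nonzero, and suppose that $\rho_j<1$ for some $j$, as is the
case when $F$ is rational. Then for every $n\ge1$,
\[ \max\{c\rho_n^2,\ \rho_n^2-\rho_{n+1}^2\}\le1-\frac1{\Lambda_n}\le\rho_n^2,\]
where $c$ is the absolute constant of Theorem~\ref{th:rkt}.
\end{theorem}

\begin{proof}
The upper bound is (\ref{upper}). If $n\le k$, Lemma~\ref{lem:transfer} with
$\beta=1$ and $s=1$ gives $\Lambda_n\ge\Lambda_k=\infty$, which suffices.

Let $m=n-k\ge1$, so that $\lambda_m(Q)=\rho_n^2$. Theorem~\ref{th:rkt} gives
$\beta$ of degree $m$ with $Q\ge c\rho_n^2$ on $\cK_\beta$. If
$\rho_n>\rho_{n+1}$, then (\ref{gap}) with $j=m$ shows that the product $\beta$
of Lemma~\ref{lem:aak} has degree exactly $m$, and that
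$Q\ge\rho_n^2-\rho_{n+1}^2$ on $\cK_\beta$. Apply Lemma~\ref{lem:transfer} to
each of these two products.
\end{proof}

\begin{remark}
If $\rho_{n+1}=0$, the bounds coincide and $\Lambda_n=1/(1-\rho_n^2)$. If
$\rho_1<1$, the theorem shows that $\prod_n\Lambda_n$ is finite exactly when
$\sum_n\rho_n^2$ is. For Gaussian noise, this is the condition for past inputs
and future outputs to have finite mutual information.
\end{remark}

\section{Fractional-order example}

The upper bound need not be an equality. Let $0<\kappa<1/2$ and
\[ F=s^\kappa,\qquad s(z)=\frac{1+z}{1-z}. \]
On the two halves of the circle $\phi=\cos\kappa\pi\pm i\sin\kappa\pi$. The
sign function has distance one from $H^\infty$, so Nehari's theorem gives
$\rho_1=\sin\kappa\pi$.

If $b$ has the single zero $a$, Lemma~\ref{lem:angle} says that $\Lambda(b)$ is
the Poisson integral of $|F|^2$ at $a$, divided by $|F(a)|^2$. Since
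$s^{2\kappa}\in H^1$ and $|F|^2=\mbox{Re}\,s^{2\kappa}/\cos\kappa\pi$ on the
circle,
\[ \Lambda(b)=\frac{\cos(2\kappa\arg s(a))}{\cos\kappa\pi}. \]
This is largest for real $a$, and so
\[ \frac{1-1/\Lambda_1}{\rho_1^2}=\frac1{1+\cos\kappa\pi}. \]
Letting $\kappa\to0$ shows that the constant in (\ref{main}) cannot exceed
$1/2$.

\section{Useful bounds for the user}

\subsection{For the relative error}

Any stable $W$ of degree less than $n=\deg b$ can be written as $p/q$ with
$p,q\in\cK_b$. Since $\mbox{dist}(Fq,\cK_b)\le\|(F-W)q\|$,
Lemma~\ref{lem:angle} gives
\[ \|(F-W)/F\|_\infty\ge\sqrt{1-1/\Lambda(b)} . \]
Thus the eigenvalue computed in \cite{E} certifies an error that no such model
can avoid. Under the assumption of Theorem~\ref{th:main}, the best of these
certificates is within an absolute factor of $\rho_n$, although it uses only
the data from one filter of order $n$.

Suppose that $F$ is rational with no zeros in the closed disc, so that $k=0$,
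and that $\rho_n>\rho_{n+1}$. Let the zeros of $b$ be the poles in the disc of
the optimal Hankel-norm approximant of degree $n$ to $P_-\phi$.
Lemmas~\ref{lem:aak} and~\ref{lem:transfer} show that this explicit filter has
$1-1/\Lambda(b)\ge\rho_n^2-\rho_{n+1}^2$.

\subsection{For Hankel singular values}

With another normalization, the same data measure the ordinary Hankel singular
values.

\begin{corollary}
Suppose that the Hankel matrix $(F_{i+j+1})_{i,j\ge0}$ is bounded, with
singular values $\sigma_n$. Let $\varepsilon(b)$ be the smallest generalized
eigenvalue of $(\Sigma-\cH^*\cG^{-1}\cH,\ \cG)$. Then
\[ c\,\sigma_n^2\le\sup_{\deg b=n}\varepsilon(b)\le\sigma_n^2 . \]
\end{corollary}

\begin{proof}
For $q=\xi G$ and $f=b\,\overline{zq}\in\cK_b$, the two quadratic forms are
$\|P_+(\bar bFq)\|^2=\|P_-(\bar Ff)\|^2$ and $\|f\|^2$. The Hankel operator
$\Gamma f=P_-(\bar Ff)$ has the singular values $\sigma_n$. Apply the
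definition of $\lambda_n$ and Theorem~\ref{th:rkt} to $\Gamma^*\Gamma$.
\end{proof}

\section{Conclusions and future work}

For scalar systems whose canonical correlations are not all one, the largest
relative excess $1-1/\Lambda_n$ of the input variance equals $\rho_n^2$ up to
an absolute factor. The reason is that coinvariant subspaces suffice, up to
that factor, in the max-min principle for every shift-decreasing operator. This
principle also applies to the singular values of Carleson embeddings, and hence
of composition operators on $H^2$.

The constant produced by the proof is very small, and we have not determined
the best one. We also do not give an efficient algorithm for choosing the
points when there is no gap at $\rho_n$. For systems with several inputs and
outputs some dependence on their number should be expected, since it is already
present in the reproducing kernel thesis for the norm; see \cite{Trkt}.

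\appendix

We prove Lemma~\ref{lem:loc}. Splitting zeros along a Carleson contour is a
standard device, used for example in \cite{HN}. Small perturbations that make a
function bounded below occur in the study of the stable rank of $H^\infty$
\cite{Lar}. What we need in addition is a count of zeros that does not involve
$\deg\alpha$.

If $\beta$ is constant, take $h=0$ and $\gamma=1$. So let $d=\deg\beta\ge1$.
Write $D(a,r)$ for the disc of hyperbolic radius $r$ about $a$. Below, $C$
denotes absolute constants and $C_\eta$ constants depending only on $\eta$.

\emph{A net on the contour.}
Take $\Omega$ from (K3); it is relatively compact in the disc. Let $U$ be the
union of those components of $\Omega$ that contain a zero of $\beta$, with
their holes filled. Every component of $\{|\beta|<\tau\}$ contains a zero, so
$\{|\beta|<\tau\}\subset U$. Also $\partial U\subset\partial\Omega$, so
$\tau\le|\beta|\le1/2$ on $\partial U$. Each component of $U$ is simply
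connected and, by the Schwarz lemma, contains a disc of pseudohyperbolic radius
$\tau$. Its boundary is therefore connected, with hyperbolic diameter bounded
below by an absolute constant.

Let $a_1,\dots,a_p$ be a maximal subset of $\partial U$ with mutual hyperbolic
distances at least one. The discs $D(a_j,1)$ cover $\partial U$. The discs
$D(a_j,1/2)$ are disjoint, and each contains a part of $\partial U$ of length
at least $(1-|a_j|)/C$. By (K3), $\sum_j(1-|a_j|)\delta_{a_j}$ has Carleson
norm at most $C$. So (K2) holds with an absolute $M$.

Let $f_1,\dots,f_d$ be an orthonormal basis of $\cK_\beta$. The formula for the
reproducing kernel of $\cK_\beta$ and the Carleson embedding theorem give
\begin{align}
 \tfrac34\,p&\le\sum_j(1-|\beta(a_j)|^2)\nonumber\\
 &=\sum_{i=1}^d\sum_j(1-|a_j|^2)|f_i(a_j)|^2\le Cd .\label{count}
\end{align}

\emph{The perturbation.}
For each $j$, at least one of the two numbers
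$\alpha(a_j)\pm(\eta/M)\beta(a_j)$ has modulus at least $\eta\tau/M$. By (K2)
there is $h$ with $\|h\|_\infty\le\eta$ such that $g=\alpha-h\beta$ satisfies
\begin{equation}\label{gnet}
 \|g\|_\infty\le2,\qquad|g(a_j)|\ge\eta\tau/M\quad(1\le j\le p).
\end{equation}
Let $\gamma$ be the Blaschke product formed with the zeros of $g$ in
$U'=U\cup\bigcup_jD(a_j,2)$, counted with multiplicity, and write
$g=\gamma g_1$.

\emph{The Bezout identity.}
The function $\log(2/|g_1|)$ is nonnegative and harmonic in $U'$. By
(\ref{gnet}) it is at most $C_\eta$ at each $a_j$. Harnack's inequality bounds
it by $C_\eta$ on $\partial U$, and the maximum principle then bounds it in
$U$. Outside $U$ we have $|\beta|\ge\tau$. Thus $|g_1|+|\beta|\ge1/C_\eta$ in
the disc, and (K4) gives $1=xg_1+y_1\beta$ with
$\|x\|_\infty,\|y_1\|_\infty\le C_\eta$. Multiplying by $\gamma$ yields
\[ \gamma=x\alpha+(\gamma y_1-hx)\beta . \]

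\emph{The degree.}
Convolve, in the hyperbolic sense, the indicator of the $1/2$-neighborhood of
$U'$ with a fixed smooth radial probability density supported in $D(0,1/2)$.
This gives a compactly supported $\chi\ge0$ that equals one on $U'$. Its
invariant Laplacian is bounded by $C$ and vanishes outside
$\bigcup_jD(a_j,3)$. Let $dA$ and $dA_h$ be Euclidean and hyperbolic area.
Since $\Delta\log|g|$ is $2\pi$ times the counting measure of the zeros of $g$,
\begin{align*}
 2\pi\deg\gamma&\le\int\log|g/2|\,\Delta\chi\,dA\\
 &\le C\sum_j\int_{D(a_j,3)}\log\frac2{|g|}\,dA_h\\
 &\le C\sum_j\log\frac2{|g(a_j)|}.
\end{align*}
The last step is the mean value inequality for the subharmonic function
$\log|g|$. By (\ref{gnet}) and (\ref{count}), $\deg\gamma\le C_\eta d$. This
proves Lemma~\ref{lem:loc}.

\end{document}
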